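\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\pr{{\rm Pr}}
\def\E{{\rm E}}
\def\Real{\mathbb{R}}
\def\calH{\mathcal{H}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf How Much Strength Can Ranks Borrow Across Locations?\\[4pt] Minimax Rates for the Smoothness of a Gaussian Scale Mixture Model on a Grid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

Copula models for spatial extremes are often fitted to the highest ranks at each site. We show that on dense networks ranking changes the best possible rate of estimation. We consider $n$ independent replicates of the Gaussian scale mixture of Huser, Opitz and Thibaud on a regular grid of $D$ sites in $[0,1]^d$. The correlation is powered exponential, with unknown range and unknown smoothness $\nu\in(0,2)$. The $k$ highest ranks are kept at each site, where $k$ and $n$ lie between two positive powers of $D$. We prove that the minimax rate for $\nu$ is $N^{-1/2}$, where
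\[
N=Dk\,\min\left[1,\;k\,D^{-\nu/(2d)}\{1+\beta\log(n/k)\}^{1/2}\right].
\]
Here $\beta=0$ under asymptotic dependence and $\beta>0$ under asymptotic independence. When the margins and the scale distribution are known, the rate is $(Dk)^{-1/2}$. The upper and lower bounds match up to constants. The lower bound applies to every estimator based on these ranks, and rests on showing that only near-ties carry information. The upper bound is attained by counting exchanges of rank between nearby sites.

\medskip\noindent
{\bf Keywords:} asymptotic dependence and independence; censored ranks; infill asymptotics; minimax lower bound; random scale model; spatial copula.

\section{Introduction}

\subsection{Motivation}

Extreme observations are scarce at any one site, and spatial models serve to pool them. Huser, Opitz and Thibaud (2017) introduced for this purpose a family of Gaussian scale mixtures that contains both asymptotically dependent and asymptotically independent processes. They fit its copula after ranking the data at each site and censoring all but the highest ranks. In their simulations, with 5 to 15 sites, the parameter that gains most from extra locations is the smoothness $\nu$. They also notice a bias that grows with the number of sites and trace it to the ranks, while relying on Genest et al.\ (1995) for the view that ranking costs little efficiency. We ask how far the gain from extra locations can be pushed by any method that starts from the same censored ranks.

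Existing theory suggests that ranks should be nearly as good as known margins. In fixed dimension, the information bounds for Gaussian copulas change at most by a constant factor (Klaassen and Wellner, 1997; Hoff et al., 2014; Segers et al., 2014). For sparse graphical models in high dimension, rank methods achieve the same rates as Gaussian methods (Liu et al., 2012). For spatial extremes, Lalancette et al.\ (2021) developed rank-based theory under both dependence classes, at a fixed set of sites. Krupskii et al.\ (2018) observed numerically that more sites improve smoothness estimates in factor copulas, and Gaussian mixtures are now fitted on grids with hundreds of cells (Dell'Oro et al., 2026); B\"ucher and Klein (2026) review inference for spatial copulas. Infill estimation of smoothness is well understood when one observes the field itself (Istas and Lang, 1997; Kent and Wood, 1997) or a fixed smooth transformation of it (Chan and Wood, 2004). We know of no earlier minimax rate for site-wise ranks under infill sampling.

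We determine this rate for the model of Huser et al.\ (2017) on a regular grid, for $0<\nu<2$, when the numbers of replicates and of exceedances grow polynomially with the number $D$ of sites. Suppose that there are $k$ exceedances per site, and let $\chi_h$ be the probability that an exceedance is shared by an adjacent site. At high thresholds, the effective sample size for $\nu$ has order
\begin{equation}\label{eq:headline}
Dk\,\min\{1,\;k(1-\chi_h)\},
\end{equation}
against $Dk$ when the margins and the scale distribution are known. The loss from ranking can therefore be a power of $D$, and no improvement of the fitting method can remove it.

The data are described in \S\ref{sec:ranks} and the model in \S\ref{sec:model}. The lower bound is stated in \S\ref{sec:lower}, and an estimator that attains it is constructed in \S\ref{sec:upper}. Section~\ref{sec:disc} discusses the scope of the results. The Appendix contains all proofs.

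\subsection{Censored ranks}\label{sec:ranks}

Let $X_1,\ldots,X_n$ be independent copies of a stationary field with continuous marginal distribution $G$. In a copula model, the observation at site $s$ is an increasing transformation of $X_i(s)$ that may depend on $s$. Fix $k\le n$ and put $p=k/n$. We compare two kinds of data.
\begin{enumerate}
\item The \emph{censored ranks} give, at each site, the labels of the $k$ largest observations in decreasing order. They do not depend on the transformations. The censored pseudo-likelihood of Huser et al.\ (2017), with $k$ exceedances per site, is a function of them. The choice $k=n$ gives the complete ranks.
\item The \emph{censored scores} are the values $\max[G\{X_i(s)\},1-p]$. They are available when the margins are known.
\end{enumerate}

\section{Gaussian scale mixtures on dense networks}\label{sec:model}

\subsection{Definition}

Let $X(s)=RW(s)$, $s\in\Real^d$, $d\geq1$, where $W$ is a stationary standard Gaussian field with correlation function
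\[
\rho(s)=\exp\{-(\|s\|/\lambda)^\nu\},\qquad \lambda>0,\quad 0<\nu<2.
\]
The scale $R$ is independent of $W$ and follows Model~2 of Huser et al.\ (2017),
\[
\pr(R>y)=\exp\{-\gamma(y^\beta-1)/\beta\},\qquad y\ge1,\quad \beta\ge0,\quad\gamma>0,
\]
read as $y^{-\gamma}$ when $\beta=0$. They showed that $X$ is asymptotically dependent if $\beta=0$ and asymptotically independent if $\beta>0$. Throughout, $(\beta,\gamma)$ is fixed and $(\lambda,\nu)$ is unknown.

The sites form the grid $\{h,2h,\ldots,1\}^d$, so $D=h^{-d}$. We let $D\to\infty$ and assume that, for some constant $K\geq1$, which may be arbitrarily large,
\begin{equation}\label{eq:growth}
D^{1/K}\le k\le n\le D^K.
\end{equation}
The exceedance probability $p$ may be fixed or may tend to zero. We write $z=\{1+\beta\log(n/k)\}^{1/2}$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

\subsection{Extremal dependence between adjacent sites}

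Let $e$ be the first coordinate vector, let $x_p=G^{-1}(1-p)$, and define
\[
\chi_h=\pr\{X(s+he)>x_p\mid X(s)>x_p\}.
\]

\begin{proposition}[Short-range extremal dependence]\label{prop:chi}
If \eqref{eq:growth} holds and $p\le1/4$, then $1-\chi_h\asymp zh^{\nu/2}$.
\end{proposition}

In both classes, $\nu$ thus controls how fast extremal dependence falls away at short distances. The quantity $k(1-\chi_h)$ is the expected number of exceedances at one site that are absent at the next.

\section{Information in censored ranks}\label{sec:lower}

Define the effective sample sizes
\[
N_{\rm rank}=Dk\min(1,\,kzh^{\nu/2}),\qquad N_{\rm score}=Dk.
\]
By Proposition~\ref{prop:chi}, $N_{\rm rank}$ has the order \eqref{eq:headline} when $p\le1/4$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\beta\ge0$, $\gamma>0$, $\lambda>0$ and $0<\nu<2$, and assume \eqref{eq:growth}. Let the data be the censored ranks, with $N=N_{\rm rank}$, or the censored scores, with $N=N_{\rm score}$. For $|\nu'-\nu|\le N^{-1/2}$, define $\lambda'$ by $(h/\lambda')^{\nu'}=(h/\lambda)^\nu$. Then $\lambda'\to\lambda$, and the total variation distance between the laws of the data under $(\lambda,\nu)$ and $(\lambda',\nu')$ is at most
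\[
CN^{1/2}|\nu'-\nu|+o(1)
\]
for a constant $C$. Consequently, there is $c>0$ such that, for every neighborhood $\Psi$ of $(\lambda,\nu)$,
\[
\liminf_{D\to\infty}\ \inf_{\widehat\nu}\ \sup_{(\lambda',\nu')\in\Psi}\ \pr_{\lambda',\nu'}\left(|\widehat\nu-\nu'|\ge cN^{-1/2}\right)\ge1/4.
\]
The infimum is over all estimators based on the data, including those that use $(\beta,\gamma)$.
\end{theorem}

A small local perturbation of one replicate changes the ranks only if that replicate is nearly tied with another. At a given site, about $k^2zh^{\nu/2}$ pairs of exceedances are close enough to exchange order within one grid step. The proof shows that the information is at most the total number of such near-ties, up to a constant. Since $\nu$ affects all spatial scales, we decompose the derivative of the correlation by scale and show that the finest scales dominate.

The cutoff in Lemma~\ref{lem:ibp} follows the localization of Malliavin weights in Fourni\'e et al.\ (1999). Bounding a derivative by the square root of the number of relevant variables is also familiar from decision trees and percolation (O'Donnell and Servedio, 2007; Dewan and Muirhead, 2023).

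\section{Rate-optimal inference}\label{sec:upper}

\subsection{Counting exchanges of rank}\label{sec:est}

Given the scales, the normalized difference
\[
Y_{ij}(s)=\{X_i(s)-X_j(s)\}/(R_i^2+R_j^2)^{1/2}
\]
is a standard Gaussian field with correlation $\rho$, and the ranks reveal its sign. We count its sign changes, as Feuerverger et al.\ (1994) counted the level crossings of an observed process. To reach the optimal rate we must deal with censoring, with very large scales, and with long-range dependence among the counts. The three steps below address these in turn. We may assume $p\le1/4$, since replacing $k$ by $\lfloor k/4\rfloor$ changes the effective sample sizes only by bounded factors.

\emph{Selection.} Put $H=\max(k^{-1},h^{1/2})$. Pack $[0,1/2]\times[0,1]^{d-1}$ with a regular array of cubes of side $H$, called blocks. The \emph{anchor} $v_B$ of a block $B$ is a site nearest to its lowest corner. Its \emph{core} $B^\circ$ is the set of sites in the concentric cube of side $H/2$. Select for $B$ the replicates that are among the $k/2$ largest at $v_B$.

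\emph{Screening.} Fix $J$ \emph{sentinel} sites in $[3/4,1]\times[0,1]^{d-1}$, with mutual distances bounded away from zero. Discard a replicate unless its position from the top is between $k/8$ and $k/2$ at every sentinel. The choice $J=0$ omits this step. Let $I_B$ be the set of replicates that remain for $B$, and put
\begin{equation}\label{eq:S}
S_m=\sum_B\ \sum_{i<j,\ i,j\in I_B}\ \sum_{s\in B^\circ} 1\{Y_{ij}(s)\,Y_{ij}(s+2^mhe)<0\},\qquad m=0,1,\ldots.
\end{equation}
We show that, with probability tending to one, all members of $I_B$ are uncensored throughout $B$. The counts that we use are then observable.

\emph{Extrapolation.} For an integer $M\ge0$ and $u\in[0,2]$, define coefficients $c_m(u)$ by
\begin{equation}\label{eq:P}
P_u(y)=\sum_m c_m(u)y^m=\prod_{l,l'\ge0,\ l+l'<M}\left\{y-2^{(l+1)u/2+l'(1-u/2)}\right\}.
\end{equation}
At $u=\nu$ these are Richardson extrapolation weights. They cancel the leading terms of the probability of a sign change, even conditionally on the field at distant sites. Let $\widehat\nu$ be the solution of
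\[
\sum_m c_m(u)S_m=0,\qquad u\in[0,2],
\]
nearest to $2\log_2(S_1/S_0)$. Set $\widehat\nu=1$ if this rule does not determine a value from the data. For censored scores and known $(\beta,\gamma)$, use the same rule with
\begin{equation}\label{eq:Sscore}
S_m=\sum_B\sum_{i\in I_B}\sum_{s\in B^\circ}|X_i(s+2^mhe)-X_i(s)|.
\end{equation}

\subsection{Rate of convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\beta\ge0$, $\gamma>0$ and a compact set $\Psi\subset(0,\infty)\times(0,2)$, and assume \eqref{eq:growth}. Let $M$ and $J_0$ be sufficiently large, depending only on $d$, $K$ and $\Psi$. Take $J=J_0$ if $\beta=0$ and $J=0$ if $\beta>0$. If $k/n$ is bounded away from zero, one may take $J=J_0$ in both cases. Then
\[
\lim_{x\to\infty}\ \limsup_{D\to\infty}\ \sup_{(\lambda,\nu)\in\Psi}\ \pr_{\lambda,\nu}\left(N^{1/2}|\widehat\nu-\nu|>x\right)=0,
\]
with $N=N_{\rm rank}$ for the counts \eqref{eq:S} and $N=N_{\rm score}$ for the sums \eqref{eq:Sscore}.
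\end{theorem}

The rank estimator uses no knowledge of $(\lambda,\beta,\gamma)$ beyond the dependence class. At a fixed threshold it does not need the class either.

Under the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:upper}, and for $p\leq1/4$, ranks attain the known-margin rate if and only if $k(1-\chi_h)$ is bounded away from zero. When this quantity tends to zero, the optimal error from ranks has order
\[
k^{-1}\,D^{-1/2+\nu/(4d)}\,\{1+\beta\log(n/k)\}^{-1/4}.
\]
Three features of this regime stand out. First, new sites still help, but at a slower rate: for the exponential correlation in the plane, $D^{-1/2}$ becomes $D^{-3/8}$. Second, the factor $k^{-1/2}$ becomes $k^{-1}$, because the information lies in pairs of exceedances. Raising the threshold is therefore more costly than usual. Third, the dependence class enters the rate. As $p\to0$, asymptotically independent fields produce more exchanges of rank, and their smoothness is easier to estimate by the factor $\{\log(n/k)\}^{1/4}$.

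\section{Discussion}\label{sec:disc}

For the model and design of \S\ref{sec:model}, we have found the exact order of what ranks can borrow across locations about smoothness. The change of regime occurs when adjacent sites share all but a bounded number of their exceedances. The experiments of Huser et al.\ (2017), with $k=50$ and at most 15 scattered sites, are far from this point. The limitation concerns dense gridded data. There, a better rate requires information beyond site-wise ranks, such as knowledge of the margins.

Our results concern $\nu$ when the range is unknown, and give no rates for $\beta$ or $\gamma$. We do not claim that the censored pseudo-likelihood estimator attains the bound. The estimator of \S\ref{sec:est} is designed to establish the rate, and its constants may be large. Sharp constants, irregular designs, temporal dependence and the case $\nu=2$ are not treated here.

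\section*{Appendix: Proofs}

The positive constants $c$ and $C$ may change from line to line. They do not depend on $(D,n,k)$ and are uniform for $(\lambda,\nu)$ in compact sets. All statements are for large $D$. A quantity is \emph{negligible} if it is $O(D^{-A})$ for every $A$, and an event is negligible if its probability is. We write $\eps=h^{\nu/2}$, $g=G'$, and $\phi$ for the standard normal density. By \eqref{eq:growth}, $p\ge D^{-K}$ and $z\le C(\log D)^{1/2}$. We begin with four lemmas.

\begin{lemma}[Marginal tails]\label{lem:tail}
Put $z_p=\{1+\beta\log(1/p)\}^{1/2}$ and $r_p=x_p/z_p$. Uniformly in $0<p\le1/4$,
\begin{equation}\label{eq:mom}
\E\{(R/r_p)^m\phi(x_p/R)\}\asymp pz_p
\end{equation}
for each $m\le0$, and for each real $m$ if $\beta>0$. Moreover:
\begin{enumerate}
\item[(a)] $g(x_p)\asymp pz_p/r_p$;
\item[(b)] for fixed $0<c_1<c_2\le1$, $r_{c_1p}\asymp r_p$ and $x_{c_1p}-x_{c_2p}\asymp r_p/z_p$;
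\item[(c)] $\pr\{1/C\le R/r_p\le C\mid X(s)=x_p\}\ge1/2$;
\item[(d)] if $\beta>0$, then $\E\{(1+R/r_p)^2;\,X(s)\ge x_p\}\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity it suffices to prove \eqref{eq:mom} as $x=x_p\to\infty$. Put $Z=x/R$, so that $p=\pr\{W(s)>Z\}$ and $R/r_p=z_p/Z$. If $\beta=0$, then $Z$ has density $\gamma x^{-\gamma}t^{\gamma-1}$ on $(0,x)$, and both sides of \eqref{eq:mom} have order $x^{-\gamma}$.

If $\beta>0$, write $Z=y\exp(u)$ with $y=(\gamma x^\beta)^{1/(\beta+2)}$. The density of $u$, multiplied by $\phi(Z)$, is a constant times
\[
y^2\exp(-\beta u)\exp\left[-y^2\{\exp(2u)/2+\exp(-\beta u)/\beta\}\right],\qquad u\le\log(x/y).
\]
The function in braces is strictly convex with its minimum at zero, and $x/y\to\infty$. Laplace's method gives $\E\{Z^{-m}\phi(Z)\}\sim y^{-m}\E\phi(Z)$. Mills' ratio then gives $p\sim y^{-1}\E\phi(Z)$, and $\log(1/p)\sim(1/2+1/\beta)y^2$. Hence $y\asymp z_p$, and \eqref{eq:mom} follows.

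Part (a) is the case $m=-1$. It gives $-{\rm d}\log x_p/{\rm d}\log p\asymp z_p^{-2}$, which integrates to (b). The cases $m=0,-1,-2$ bound the conditional means of $R/r_p$ and $r_p/R$, and Markov's inequality gives (c). Part (d) follows from Mills' inequality and the case $m=3$.
\end{proof}

Let $\calH$ be the reproducing kernel Hilbert space of $\rho$. For $0<L\le4d^{1/2}$, an \emph{$L$-bump} is a smooth function $\psi$, supported in a cube of side $8L$, with $|\partial^\alpha\psi|\le L^{-|\alpha|}$ for $|\alpha|\le d+1$.

\begin{lemma}[Bumps]\label{lem:bump}
Let $\psi_b$ be finitely many $L$-bumps with disjoint supports. Then:
\begin{enumerate}
\item[(a)] $\|\sum_ba_b\psi_b\|_\calH^2\le CL^{-\nu}\sum_ba_b^2$ for all real $a_b$;
\item[(b)] the kernel $\rho(s-t)-cL^\nu\sum_b\psi_b(s)\psi_b(t)$ is positive semidefinite.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(c)] if a finite set $V$ is at distance at least $\tau\in(0,1]$ from $s$, then ${\rm var}\{W(s)\mid W_V\}\ge c\tau^\nu$.
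\end{enumerate}
\end{lemma}

\begin{proof}
The spectral density of $\rho$ is an isotropic $\nu$-stable density, and is at least $c(1+\|\omega\|)^{-d-\nu}$ (Blumenthal and Getoor, 1960). The constant is locally uniform in $(\lambda,\nu)$. For bounded $\omega$ this follows from positivity and joint continuity. For large $\omega$ it follows by restricting the stable L\'evy process to have exactly one jump larger than one.

Since $(1+\|\omega\|)^{d+\nu}\le CL^{-d-\nu}(1+L\|\omega\|)^{2d+2}$, Plancherel's theorem gives
\[
\|f\|_\calH^2\le CL^{-d-\nu}\sum_{|\alpha|\le d+1}L^{2|\alpha|}\|\partial^\alpha f\|_2^2.
\]
This proves (a). Taking adjoints, $\sum_b\langle f,\psi_b\rangle_\calH^2\le CL^{-\nu}\|f\|_\calH^2$, and the choice $f=\sum_sa_s\rho(\cdot-s)$ gives (b). For (c) we argue as in Pitt (1978). Take a $\tau$-bump $\psi$ that vanishes on $V$ and has $\psi(s)\ge c$. For $f=\rho(\cdot-s)-\sum_{v\in V}a_v\rho(\cdot-v)$ we have $c\le\langle f,\psi\rangle_\calH\le C\tau^{-\nu/2}\|f\|_\calH$, and $\|f\|_\calH^2$ is the variance of the corresponding prediction error.
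\end{proof}

\begin{lemma}[Localized integration by parts]\label{lem:ibp}
Let $\xi=(\xi_\alpha)$ be a finite standard normal vector and let $T(\xi)$ be measurable with $|T|\le1$. Suppose that for each $\alpha$ there is a closed set $F_\alpha$ such that $T$ is constant on every segment in the $\alpha$th coordinate direction that avoids $F_\alpha$. Then
\[
\Big[\E\Big\{T\sum_\alpha(\xi_\alpha^2-1)\Big\}\Big]^2\le3\sum_\alpha\E\{1+\xi_\alpha^2;\ {\rm dist}(\xi,F_\alpha)<1\}.
\]
\end{lemma}

\begin{proof}
Put $V_\alpha=\xi_\alpha\{1-{\rm dist}(\xi,F_\alpha)\}_+$ and $\delta_\alpha f=\xi_\alpha f-\partial_\alpha f$, so that $\xi_\alpha^2-1=\delta_\alpha\xi_\alpha$. The function $f=\xi_\alpha-V_\alpha$ vanishes on $F_\alpha$. Fix the other coordinates. On the resulting line, $\phi(\xi_\alpha)\delta_\alpha f=-\partial_\alpha(\phi f)$ integrates to zero over each component interval of the complement of $F_\alpha$, and vanishes almost everywhere on $F_\alpha$. Hence $\E(T\delta_\alpha f)=0$, and the expectation on the left equals $\E(T\sum_\alpha\delta_\alpha V_\alpha)$.

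The Gaussian divergence inequality (Nualart, 2006, \S1.3) states that
\[
\E\Big(\sum_\alpha\delta_\alpha V_\alpha\Big)^2\le\sum_\alpha\E(V_\alpha^2+\|\nabla V_\alpha\|^2).
\]
Distance to a set is 1-Lipschitz. Thus, almost everywhere, $\|\nabla V_\alpha\|\le1+|\xi_\alpha|$, and both $V_\alpha$ and its gradient vanish where the distance is at least one. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Put $\kappa=\min(\nu/2,1-\nu/2)$. A finite vector $(c_m)$ has \emph{order $M$} if $\sum_mc_m2^{m\theta}=0$ for all $\theta=(l+1)\nu/2+l'(1-\nu/2)$ with $l,l'\geq0$ and $l+l'<M$. Every vector has order zero, and the vector $\{c_m(\nu)\}$ in \eqref{eq:P} has order $M$. From now on, constants may depend on $M$, $J$, and the length and size of $(c_m)$.

\begin{lemma}[Conditional cancellation]\label{lem:local}
Let $Y$ be a copy of $W$, let $V\subset[0,1]^d$ have bounded cardinality, and let $s\in[0,1]^d$. Suppose that $\tau={\rm dist}(s,V)$ satisfies $C_1h\le\tau\le1$ for a large constant $C_1$, and let $v_0\in V$ satisfy $\|s-v_0\|\le C\tau$. There is a chi variable $\zeta_0$ with $|V|-1$ degrees of freedom, determined by the residuals $Y(v)-\rho(v-v_0)Y(v_0)$, $v\in V$, with the following property. If $(c_m)$ has order $M$ and $\zeta=1+\zeta_0+\tau^{\nu/2}|Y(v_0)|$, then
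\begin{align}
\Big|\sum_mc_m\pr\{Y(s)Y(s+2^mhe)<0\mid Y_V\}\Big|&\le\frac{C\zeta^C(h/\tau)^{\nu/2+M\kappa}}{(1+\tau^{-\nu/2}|Y(v_0)|)^2},\label{eq:can1}\\
\Big|\sum_mc_m\E\{|Y(s+2^mhe)-Y(s)|\mid Y_V\}\Big|&\le C\zeta^C\eps\,(h/\tau)^{M\kappa}.\label{eq:can2}
\end{align}
\end{lemma}

\begin{proof}
Take an orthonormal basis $f_0=\rho(\cdot-v_0),f_1,f_2,\ldots$ of the span of $\rho(\cdot-v)$, $v\in V$, in $\calH$. The conditional mean of $Y$ is $Y(v_0)f_0+\sum_{l\ge1}\eta_lf_l$, where the $\eta_l$ are independent standard normal functions of the residuals. The conditional covariance is $\rho(x-x')-\sum_{l\geq0}f_l(x)f_l(x')$. Put $\zeta_0=\|\eta\|$.

Let $x=s+\tau ue$ with $0\le u\le1/2$, and let $l\ge1$. Since $f_l(v_0)=0$, we have $|f_l(x)|\le C\tau^{\nu/2}$. For $q\ge1$, $\partial_1^qf_l(x)=\langle f_l,\varphi\rangle_\calH$ for any $\varphi\in\calH$ that agrees with $(\partial_1^q\rho)(x-\cdot)$ on $V$. A dyadic partition of unity around $x$ gives such a $\varphi$ as a sum, over dyadic $L\ge\tau/4$, of $L$-bumps multiplied by $CL^{\nu-q}$. Since $q>\nu/2$, Lemma~\ref{lem:bump}(a) gives $|\partial_1^qf_l(x)|\le C\tau^{\nu/2-q}$. So $\tau^{-\nu/2}f_l$ is bounded, with bounded derivatives of every order in $u$. The same holds for $\tau^{-\nu}(1-f_0)$ by direct differentiation.

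It follows that, given $Y_V$, the process $\tau^{-\nu/2}Y(s+\tau ue)$ has mean $y_0+\mu_0(u)$ and covariance
\[
\mathcal K(u,u')-|u-u'|^\nu\,\Gamma(|u-u'|^\nu).
\]
Here $y_0=\tau^{-\nu/2}Y(v_0)$, and $\mu_0$ and its derivatives are $O(\zeta)$. The functions $\mathcal K$ and $\Gamma(t)=[1-\exp\{-(\tau/\lambda)^\nu t\}]/(\tau^\nu t)$ are bounded and have bounded derivatives of every order. By Lemma~\ref{lem:bump}(c), $\mathcal K(0,0)\ge c$.

Put $a=u^{\nu/2}$ and $b=u^{1-\nu/2}$, so that $u=ab$. Write the values of this process at $0$ and $u$ as $Y_0$ and $Y_0+a\Xi$. Conditionally on $Y_V$,
\begin{align*}
\E\,\Xi&=b\,\{\mu_0(u)-\mu_0(0)\}/u,\\
{\rm cov}(Y_0,\Xi)&=b\,\{\mathcal K(0,u)-\mathcal K(0,0)\}/u-a\Gamma(a^2),\\
{\rm var}\,\Xi&=b^2\{\mathcal K(u,u)-2\mathcal K(0,u)+\mathcal K(0,0)\}/u^2+2\Gamma(a^2).
\end{align*}
The difference quotients are smooth functions of $u=ab$, so we may regard $a$ and $b$ as free variables. At $a=b=0$ the covariance matrix of $(Y_0,\Xi)$ is diagonal, with entries $\mathcal K(0,0)$ and $2\lambda^{-\nu}$. We obtain a smooth, uniformly nondegenerate family of normal densities $\pi_{a,b}$ for $(a,b)\in[0,c]^2$. The probability of a sign change is $aF(a,b)$, where
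\[
F(a,b)=\int_\Real\int_0^1|t|\,\pi_{a,b}(-awt,t)\,{\rm d}w\,{\rm d}t.
\]
Each derivative of the integrand in $(a,b)$ is bounded by
\[
C(\zeta+|t|)^C\exp\{-c(awt+\E Y_0)^2-c(t-\E\,\Xi)^2\}.
\]
Also $\E\,\Xi=O(\zeta)$ and $1+|y_0|\le C(1+|awt+\E Y_0|)(\zeta+|t|)$. Hence $F$ and each of its derivatives are bounded by $C\zeta^C(1+|y_0|)^{-2}$.

Expand $F$ at the origin through total degree $M-1$, and set $u=2^mh/\tau$. Each monomial $a^{l+1}b^{l'}$ is annihilated by $(c_m)$. The remainder carries the factor $a(a+b)^M\le C(h/\tau)^{\nu/2+M\kappa}$, which proves \eqref{eq:can1}. The expectation in \eqref{eq:can2} is $\tau^{\nu/2}a\,\E|\Xi|$, and the derivatives of $\E|\Xi|$ in $(a,b)$ are $O(\zeta^C)$. The same expansion proves \eqref{eq:can2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
Write $W(s)=A+B$ and $W(s+he)=A-B$. The variables $A$ and $B$ are independent and normal, with ${\rm var}\,B=1-{\rm var}\,A\asymp\eps^2$. Uniformly for $0\le y\le\log D$,
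\[
\pr\{W(s)>y\ge W(s+he)\}=\tfrac12\pr(|A-y|<|B|)\asymp\eps\,\phi(y).
\]
Both sides are negligible for $y>\log D$. Put $y=x_p/R$, take expectations, and apply \eqref{eq:mom} with $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $N\ge h^{-(d-\nu/2)}$, we have $|\nu'-\nu|\log(1/h)\to0$. Thus $\lambda'\to\lambda$, and $N$ changes only by a factor $1+o(1)$ along the path on which $(h/\lambda)^\nu$ is constant. The derivative of the correlation along this path is
\[
\dot\rho(s)=-\rho(s)(\|s\|/\lambda)^\nu\log(\|s\|/h),\qquad \dot\rho(0)=0.
\]

\emph{Step 1: a deterministic threshold.} Put $x_*=x_{2p}$ if $p\le1/8$, and $x_*=-\infty$ otherwise. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:star}
\pr\{X(s)\ge x_*\}\le Cp,\qquad \sup_{x\ge x_*}\E\phi(x/R)\le Cpz.
\end{equation}
In the score case, replace the data by the values $\max\{X_i(s),x_*\}$. In the rank case, replace them by the ordering, with ties, of $x_*$ and these values at each site. The new data determine the old, unless fewer than $k$ replicates exceed $x_*$ at some site. That event has probability at most $D\exp(-k/4)\to0$.

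Let $T\in[0,1]$ be a function of the new data, and let $\Sigma$ be the correlation matrix of the sites. For a symmetric matrix $A$, let $\mathcal D(A)$ be the derivative of $\E T$ at $\theta=0$ when every $W_i$ has covariance matrix $\Sigma+\theta A$. The map $\mathcal D$ is linear. It suffices to prove, at each point of the path and uniformly in $T$, that
\begin{equation}\label{eq:goal}
|\mathcal D(\dot\Sigma)|\le CN^{1/2}.
\end{equation}

\emph{Step 2: a single scale.} Put $\eta=(d-\nu/2)/2>0$, and choose $\delta\in(0,1)$ so that $\eta(1-\delta)>2\delta$. Let $h\le L\le2d^{1/2}$ and $\ell=\min(L,h^\delta)$. Let $\psi_b$ be at most $CL^{-d}$ disjointly supported $L$-bumps, viewed as vectors indexed by the sites. We claim that
\begin{equation}\label{eq:scale}
\Big|\mathcal D\Big(\sum_b\psi_b\psi_b^T\Big)\Big|\le C\ell^{-\nu}(h/\ell)^\eta N^{1/2}.
\end{equation}

Take $\sigma=c\ell^{\nu/2}$ with $c\le1$ small. By Lemma~\ref{lem:bump}(b) we can write $W_i=W_i'+\sigma\sum_b\xi_{ib}\psi_b$ on the sites, where the $\xi_{ib}$ are independent standard normal variables, independent of all $(R_i,W_i')$. Differentiating in their common variance gives
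\begin{equation}\label{eq:score}
2\sigma^2\,\mathcal D\Big(\sum_b\psi_b\psi_b^T\Big)=\E\Big\{T\sum_{i,b}(\xi_{ib}^2-1)\Big\}.
\end{equation}
Condition on all $(R_i,W_i')$. In the score case, let $F_{ib}$ be the set of $\xi$ for which $X_i(s)\ge x_*$ at some site $s$ in the support of $\psi_b$. In the rank case, require in addition that this $X_i(s)$ equals $x_*$ or some $X_j(s)$ with $j\ne i$. These sets satisfy the hypothesis of Lemma~\ref{lem:ibp}.

Cover the support of each bump by cubes of side $\ell$. This produces at most $C\ell^{-d}$ pairs of a bump $b$ and a cube $Q$. Fix such a pair and a site $s_Q\in Q$. For each replicate $j$, put $W_j^0=W_j(s_Q)$ and
\[
\zeta_j=2+|\xi_{jb}-\sigma\psi_b(s_Q)W_j^0|+\ell^{-\nu/2}\max_{s\in Q}|W_j(s)-\rho(s-s_Q)W_j^0|,
\]
where the maximum is over sites. Unconditionally, $\zeta_j$ is independent of $(R_j,W_j^0)$. It has uniformly Gaussian tails, by the Dudley and Borell--TIS inequalities (Adler and Taylor, 2007). Define the interval
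\[
\mathcal I_j=\left[R_j(W_j^0-\ell^{\nu/2}\zeta_j),\ R_j(W_j^0+\ell^{\nu/2}\zeta_j)\right]
\]
if $\max(|W_j^0|,\zeta_j)\le\log D$, and let it be empty otherwise. The event that some interval is empty is negligible.

Note that $\ell^{\nu/2}\log^2D\to0$. When no interval is empty, we therefore have $1+\xi_{ib}^2\le\zeta_i^2$. Moreover, $X_j(s)$ stays in $\mathcal I_j$, for all $j$ and all sites $s\in Q$, under any change of $\xi$ of norm less than one. So if $\xi$ is within distance one of $F_{ib}$ on account of a site in $Q$, then $\mathcal I_i$ meets $[x_*,\infty)$. In the rank case $\mathcal I_i$ must also contain $x_*$ or meet some other $\mathcal I_j$ within $[x_*,\infty)$.

The density $\phi$ varies by a bounded factor between points of size $O(\log D)$ that are $O(\ell^{\nu/2}\log D)$ apart. Integrating over $W_j^0$ first and using \eqref{eq:star}, we get
\begin{align*}
\E(\zeta_j^2;\,x\in\mathcal I_j)&\le C\ell^{\nu/2}\,\E\phi(x/R)\le C\ell^{\nu/2}pz,\qquad x\ge x_*,\\
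\E\{\zeta_j^2;\,\mathcal I_j\cap[x_*,\infty)\ne\emptyset\}&\le Cp+C\ell^{\nu/2}pz\le Cp.
\end{align*}
If two intervals meet within $[x_*,\infty)$, then the smaller of their right endpoints lies in both and is at least $x_*$. By independence of the replicates,
\[
\E\{\zeta_i^2;\,\mathcal I_i\cap\mathcal I_j\cap[x_*,\infty)\ne\emptyset\}\le Cp^2z\ell^{\nu/2}.
\]
Sum over $i$, $j$ and $(b,Q)$. By Lemma~\ref{lem:ibp} and Jensen's inequality, the square of \eqref{eq:score} is at most $C\ell^{-d}k$ for scores, and at most $C\ell^{-d}k\min(1,kz\ell^{\nu/2})$ for ranks. In each case this is at most $C(h/\ell)^{2\eta}N$, which proves \eqref{eq:scale}.

\emph{Step 3: summing the scales.} A smooth dyadic partition of unity gives, for all sites $s$ and $t$,
\[
\dot\rho(s-t)=\sum_{L=2^jh\le2d^{1/2},\ j\geq0}L^\nu\log(2L/h)\,A_L\{(s-t)/L\}.
\]
The functions $A_L$ are even, supported in $1/2\le\|x\|\le2$, and have uniformly bounded derivatives of every order. Hence $A_L(x)=\int a_L(\omega)\cos(\omega^Tx)\,{\rm d}\omega$, with $\int|a_L(\omega)|(1+\|\omega\|)^{2d+2}\,{\rm d}\omega\le C$.

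Take a smooth $\varphi_1$, supported in $[-1,1]^d$, whose integer translates sum to one. Take a smooth $\varphi_2$, supported in $[-4,4]^d$ and equal to one on $[-3,3]^d$. Then
\[
A_L\{(s-t)/L\}=\int a_L(\omega)\sum_{b\in\mathbb Z^d}\varphi_1(s/L-b)\,\varphi_2(t/L-b)\cos\{\omega^T(s-t)/L\}\,{\rm d}\omega,
\]
and only $O(L^{-d})$ indices $b$ matter. Split them into residue classes modulo 9, expand the cosine, and symmetrize in $(s,t)$. Then apply the identity
\[
2(f_1f_2^T+f_2f_1^T)=(f_1+f_2)(f_1+f_2)^T-(f_1-f_2)(f_1-f_2)^T.
\]
For each $\omega$, the symmetrized sum over $b$ becomes a linear combination of boundedly many matrices of the form in \eqref{eq:scale}, with coefficients $O\{(1+\|\omega\|)^{2d+2}\}$. The bound \eqref{eq:scale} thus holds for the matrix $A_L\{(s-t)/L\}$ as well. Treating $L\le h^\delta$ and $L>h^\delta$ separately,
\[
|\mathcal D(\dot\Sigma)|\le CN^{1/2}\Big\{\sum_{j\ge0}(j+1)2^{-j\eta}+h^{\eta(1-\delta)-\delta\nu}\log^2(1/h)\Big\}\le CN^{1/2}.
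\]

This is \eqref{eq:goal}, and integration along the path gives the total variation bound. Finally, take $\nu'=\nu+2cN^{-1/2}$, with $c$ so small that the distance is at most $1/2$. No estimate can be at distance less than $cN^{-1/2}$ from both values. The two error probabilities therefore sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $r=r_p$ and take $J_0\ge4$. Note that $z$ is bounded whenever $J>0$, and that $\beta>0$ whenever $J=0$. Steps 1--5 treat ranks and Step 6 treats scores.

\emph{Step 1: selected replicates are uncensored.} By Chernoff's inequality, outside a negligible event the number of replicates above $x_{ap}$ is $ak\{1+o(1)\}$ at every site, for each of the finitely many constants $a$ used below. A member of $I_B$ then has $X_i(v_B)\ge x_{2p/3}$. It also satisfies the event $\mathcal A_i$ that $X_i\in[x_p,x_{p/9}]$ at all sentinels. For $t$ in any block, Lemmas~\ref{lem:tail}(b) and~\ref{lem:bump}(c) give
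\begin{equation}\label{eq:screen}
\pr\{\mathcal A_i\mid R_i,W_i(t)\}\le C\min(1,r/R_i)^J.
\end{equation}

With probability tending to one, every selected replicate has $R_i\le rH^{-\nu/4}$. For $J=J_0$ this follows from \eqref{eq:screen}, since $H\le D^{-c}$ and we can choose $J_0$ so that $nH^{J_0\nu/4}\to0$. For $J=0$ it holds because $r\ge c(\log D)^{-1/2}$, while $\max_iR_i\le(\log D)^{2/\beta}$ outside a negligible event. We may therefore analyze $S_m$ with the selection weights
\[
w_{iB}=1(i\in I_B,\ R_i\le rH^{-\nu/4}).
\]

Outside a negligible event, each $W_i$ oscillates by at most $H^{\nu/2}\log D$ on each block. If $w_{iB}=1$, then $X_i$ oscillates by at most $rH^{\nu/4}\log D=o(r/z)$. By Lemma~\ref{lem:tail}(b), $X_i\ge x_{3p/4}$ throughout $B$, so replicate $i$ is uncensored there. In particular, outside a negligible event,
\begin{equation}\label{eq:w}
w_{iB}\le1\{\mathcal A_i,\ X_i(t)\ge x_p\},\qquad t\in B^\circ.
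\end{equation}

\emph{Step 2: moments within a block.} Let $(c_m)$ have order $M$. For $s\in B^\circ$ put
\[
Q_{ij}(s)=w_{iB}w_{jB}\sum_mc_m1\{Y_{ij}(s)Y_{ij}(s+2^mhe)<0\}.
\]
We claim that, for $s,t\in B^\circ$ and $\tau=\max(h,\|s-t\|)$,
\begin{align}
|\E\{Q_{12}(s)Q_{12}(t)\}|&\le C(h/\tau)^{M\kappa+\nu/2}\,p^2z\eps,\label{eq:two}\\
|\E\{Q_{12}(s)Q_{13}(t)\}|&\le C(h/\tau)^{M\kappa-\nu/2}\,p^3z^2\eps^2.\label{eq:three}
\end{align}

Put $\Lambda_{ij}=(1+|Y_{ij}(t)|/\eps)^{-2}$. A sign change among the sites $x$ within distance $Ch$ of $t$ forces $|Y_{ij}(t)|\le\eps\zeta'$, where
\[
\zeta'=1+2\eps^{-1}\max_x|Y_{ij}(x)-\rho(x-t)Y_{ij}(t)|.
\]
So $|Q_{ij}(t)|\le Cw_{iB}w_{jB}\zeta'^2\Lambda_{ij}$, and the same bound holds for $|Q_{ij}(s)|$ if $\tau\le Ch$.

For larger $\tau$, let $V$ consist of $v_B$, the sentinels, $t$ and the sites $t+2^mhe$. Then ${\rm dist}(s,V)\asymp\tau$. Condition on all scales and on all replicates at the sites of $V$. This fixes the weights and the factor at $t$, and the conditional law of $Y_{12}$ is that given its own values on $V$. Apply \eqref{eq:can1} with $v_0=t$, and use
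\[
(1+\tau^{-\nu/2}|Y_{12}(t)|)^{-2}\le\min\{1,(\tau/h)^\nu\Lambda_{12}\}.
\]

At negligible cost, we can now use \eqref{eq:w} and replace the term $\tau^{\nu/2}|Y_{12}(t)|$ in $\zeta$ by one. Given the scales and the values $W_i(t)$, the variables $\zeta_0$ and $\zeta'$ have bounded moments of every order. By Cauchy--Schwarz and \eqref{eq:screen}, the conditional mean of any product of their powers with $1(\mathcal A_1)$ is at most $C\omega(R_1)$, where $\omega(R)=\min(1,r/R)^{J/2}$. Apart from the stated powers of $h/\tau$, it remains to bound
\[
\E\{\omega(R_1)\Lambda_{12};\ X_1(t),X_2(t)\ge x_p\},\qquad \E\{\omega(R_1)\Lambda_{12}\Lambda_{13};\ X_1(t),X_2(t),X_3(t)\ge x_p\}.
\]
Given $R_2$, the density of $X_2(t)$ on $[x_p,\infty)$ is at most $R_2^{-1}\phi(x_p/R_2)$. By \eqref{eq:mom},
\begin{equation}\label{eq:one}
\begin{split}
\E\{\Lambda_{12};\,X_2(t)\ge x_p\mid R_1,W_1\}&\le2\eps\,\E\{(1+R_1/R_2)\phi(x_p/R_2)\mid R_1\}\\
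&\le C\eps pz(1+R_1/r).
\end{split}
\end{equation}
Furthermore,
\begin{equation}\label{eq:Rmom}
\E\{(1+R_1/r)^2\omega(R_1);\,X_1(t)\ge x_p\}\le Cp.
\end{equation}
This is immediate if $J\ge4$, and is Lemma~\ref{lem:tail}(d) if $J=0$. Together, \eqref{eq:one} and \eqref{eq:Rmom} prove \eqref{eq:two} and \eqref{eq:three}.

\emph{Step 3: the estimating equation at the true value.} Take $c_m=c_m(\nu)$ and put $\mu=Dk^2z\eps$. Expand $\E(\sum_mc_mS_m)^2$ as a sum of terms $\E\{Q_{ij}(s)Q_{i'j'}(t)\}$.

If $s$ and $t$ lie in different blocks, condition as in Step 2, with both anchors included in $V$. If they lie in the same block but the two pairs are disjoint, condition on the scales, on all replicates other than $i$ and $j$, and on the values of these two at the anchor and the sentinels. In either case Lemma~\ref{lem:local} applies to $Y_{ij}$ with ${\rm dist}(s,V)\asymp H\ge h^{1/2}$. Each such term is thus $O(h^{M\kappa/2})$. There are at most $n^4D^2$ of them, so their sum is smaller than any prescribed power of $1/D$ once $M$ is large.

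The remaining terms are bounded by \eqref{eq:two} and \eqref{eq:three}. These bounds are summable over $s-t$ if $M\kappa>d+1$. Hence
\begin{equation}\label{eq:var}
\E\Big\{\sum_mc_m(\nu)S_m\Big\}^2\le CD(k^2z\eps+k^3z^2\eps^2)\le C\mu^2/N_{\rm rank}.
\end{equation}

\emph{Step 4: the size of the counts.} We show that, for each fixed $m$,
\begin{equation}\label{eq:pilot}
\E|S_m-2^{m\nu/2}S_0|=o(\mu),\qquad \pr(S_0\ge c\mu)\to1.
\end{equation}
The coefficients of $S_m-2^{m\nu/2}S_0$ have order one. Since $\nu/2+\kappa/2<1\le d$, summing \eqref{eq:two} gives
\[
\E\Big\{\sum_{s\in B^\circ}Q_{12}(s)\Big\}^2\le C|B^\circ|^2p^2z\eps\,(h/H)^{\nu/2+\kappa/2}.
\]
Fix $t\in B^\circ$. Outside a negligible event, the sum in braces vanishes unless both weights equal one and $|Y_{12}(t)|\le H^{\nu/2}\log D$. This has probability at most $Cp^2zH^{\nu/2}\log D$, by \eqref{eq:screen}, \eqref{eq:w}, \eqref{eq:Rmom}, and \eqref{eq:one} with $\eps$ replaced by $H^{\nu/2}\log D$. By Cauchy--Schwarz, the mean absolute value of the sum is at most
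\[
C|B^\circ|p^2z\eps\,(h/H)^{\kappa/4}(\log D)^{1/2}.
\]
Summing over pairs and blocks proves the first part of \eqref{eq:pilot}.

For the second part, let $w_{iB}'$ indicate that $R_i\le rH^{-\nu/4}$, that $X_i(v_B)\ge x_{p/3}$, and that $X_i\in[x_{p/3},x_{p/7}]$ at every sentinel. Outside a negligible event $w_{iB}'\le w_{iB}$, and Step 2 applies to the new weights too. With them, $S_0$ becomes a $U$-statistic $S_0'=\sum_{i<j}T_{ij}$ of the independent replicates.

Fix $s\in B^\circ$. Consider the event that $R_1/r$ and $R_2/r$ lie in $[1/C,C]$, that $X_1(s)$ and $X_2(s)$ lie in $[x_{p/4},x_{p/6}]$, and that $0<Y_{12}(s)<\eps$. By Lemma~\ref{lem:tail}(a)--(c), its probability is at least
\[
c\,(pz/r)^2(r/z)(r\eps)=cp^2z\eps.
\]
Condition on scales and values at $s$ in this event. The anchor conditions then hold with probability $1-o(1)$, and $Y_{12}(s+he)<0$ with probability at least $c$. If $J>0$, this sign change occurs jointly with the sentinel conditions with probability at least $c$. Indeed, $z$ is then bounded, so those conditions place $W_1$ and $W_2$ in bounded intervals of length at least $c$. The normal vector formed by their $2J$ sentinel values and $\eps^{-1}Y_{12}(s+he)$ has bounded conditional mean and covariance, and it is uniformly nondegenerate by Lemma~\ref{lem:bump}(c). Since the cores contain at least $cD$ sites, $\E S_0'\ge c\mu$.

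Now use Step 2 with order zero. Minkowski's inequality over blocks, with \eqref{eq:two}, and over sites, with \eqref{eq:three} at $s=t$, gives respectively
\[
\E T_{12}^2\le CD^2p^2z\eps\,(h/H)^{\nu/2},\qquad \E\{\E(T_{12}\mid R_1,W_1)^2\}\le CD^2p^3z^2\eps^2.
\]
The variance of $S_0'$ is at most $n^2$ times the first quantity plus $n^3$ times the second. Since $H\ge1/k$,
\[
{\rm var}\,S_0'\le C\mu^2\{(k^2zH^{\nu/2})^{-1}+k^{-1}\}=o(\mu^2).
\]
Chebyshev's inequality completes the proof of \eqref{eq:pilot}.

\emph{Step 5: solving the equation.} By \eqref{eq:pilot}, $S_m/S_0\to2^{m\nu/2}$ in probability. Thus $2\log_2(S_1/S_0)$ is consistent. Moreover, the function $\Delta(u)=\sum_mc_m(u)S_m/S_0$ converges in probability to $P_u(2^{\nu/2})$ in $C^1[0,2]$. This limit has a simple zero at $u=\nu$, because only the factor $l=l'=0$ of \eqref{eq:P} vanishes there. So $|\Delta'|\ge c$ on a neighborhood of $\nu$ of fixed size, with probability tending to one. By \eqref{eq:var} and \eqref{eq:pilot}, $\Delta(\nu)=O_p(N_{\rm rank}^{-1/2})$. With probability tending to one the neighborhood therefore contains exactly one zero, and this zero is $\widehat\nu$. Its distance from $\nu$ is $O_p(N_{\rm rank}^{-1/2})$. All the bounds are uniform over $\Psi$.

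\emph{Step 6: censored scores.} Step 1 is unchanged. Put $\mu=Dkr\eps$ and
\[
Q_i(s)=w_{iB}\sum_mc_m|X_i(s+2^mhe)-X_i(s)|.
\]
Repeat Step 2 with $W_1$ in place of $Y_{12}$. Outside a negligible event, the factor at $t$ is at most $Cw_{1B}R_1\eps\zeta'$. Using \eqref{eq:can2} for the factor at $s$, and then \eqref{eq:Rmom}, we obtain
\begin{equation}\label{eq:sc}
|\E\{Q_1(s)Q_1(t)\}|\le C(h/\tau)^{M\kappa}\,pr^2\eps^2,\qquad s,t\in B^\circ.
\end{equation}
Terms from different blocks or different replicates are $O(r^2H^{-\nu/2}h^{M\kappa/2})$, by the conditioning in Step 3. For large $M$ this gives
\[
\E\Big\{\sum_mc_m(\nu)S_m\Big\}^2\le CDkr^2\eps^2=C\mu^2/N_{\rm score}.
\]
For coefficients of order one, \eqref{eq:sc}, Cauchy--Schwarz and $\pr(w_{1B}=1)\le p$ give $\E|S_m-2^{m\nu/2}S_0|\le C\mu(h/H)^{\kappa/2}$.

Finally, $S_0'$ is now a sum of $n$ independent terms. The event that $R_1/r\in[1/C,C]$ and $X_1(s)\in[x_{p/4},x_{p/6}]$ has probability at least $cp$. Given this event, $w_{1B}'=1$ and $|W_1(s+he)-W_1(s)|\ge\eps$ with probability at least $c$, as in Step 4. Each term thus has mean at least $cDpr\eps$. By \eqref{eq:sc} at $s=t$ and Minkowski's inequality, its second moment is at most $CD^2pr^2\eps^2$. So ${\rm var}\,S_0'\le C\mu^2/k$, and \eqref{eq:pilot} holds. Step 5 completes the proof.
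\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Adler, R. J. and Taylor, J. E. (2007) \emph{Random Fields and Geometry}. Springer.

Blumenthal, R. M. and Getoor, R. K. (1960) Some theorems on stable processes. \emph{Trans.\ Amer.\ Math.\ Soc.} 95, 263--273.

B\"ucher, A. and Klein, N. (2026) Copulas for geostatistical data: foundations, modeling principles and statistical inference. arXiv:2607.23063.

Chan, G. and Wood, A. T. A. (2004) Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. \emph{Ann.\ Statist.} 32, 1222--1260.

Dell'Oro, L., Gaetan, C. and Opitz, T. (2026) Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.

Dewan, V. and Muirhead, S. (2023) Upper bounds on the one-arm exponent for dependent percolation models. \emph{Probab.\ Theory Related Fields} 185, 41--88.

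Feuerverger, A., Hall, P. and Wood, A. T. A. (1994) Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. \emph{J. Time Series Anal.} 15, 587--606.

Fourni\'e, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L. and Touzi, N. (1999) Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance Stoch.} 3, 391--412.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995) A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika} 82, 543--552.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014) Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.

Huser, R., Opitz, T. and Thibaud, E. (2017) Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} 21, 166--186. arXiv:1610.04536.

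Istas, J. and Lang, G. (1997) Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.} 33, 407--436.

Kent, J. T. and Wood, A. T. A. (1997) Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. R. Statist.\ Soc.\ B} 59, 679--699.

Klaassen, C. A. J. and Wellner, J. A. (1997) Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

Krupskii, P., Huser, R. and Genton, M. G. (2018) Factor copula models for replicated spatial data. \emph{J. Amer.\ Statist.\ Assoc.} 113, 467--479.

Lalancette, M., Engelke, S. and Volgushev, S. (2021) Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Ann.\ Statist.} 49, 2552--2576.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012) High-dimensional semiparametric Gaussian copula graphical models. \emph{Ann.\ Statist.} 40, 2293--2326.

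Nualart, D. (2006) \emph{The Malliavin Calculus and Related Topics}, 2nd edn. Springer.

O'Donnell, R. and Servedio, R. A. (2007) Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.} 37, 827--844.

Pitt, L. D. (1978) Local times for Gaussian vector fields. \emph{Indiana Univ.\ Math.\ J.} 27, 309--330.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014) Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann.\ Statist.} 42, 1911--1940.

\endgroup
\end{document}
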